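\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Proj}{\mathrm{Proj}}
\numberwithin{equation}{section}

\begin{document}
\title{Instance-Specific Sharp Rates for Least Squares\\ under Arbitrary Bounds on $k$-th Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the risk of the least squares estimator in the Gaussian sequence model over every set defined by lower and upper bounds on $k$-th differences, up to a factor depending only on $k$. The bounds may vary with the position and may be infinite, so isotonic, convex, $k$-monotone, Lipschitz and higher-order smoothness constraints are all covered. For every signal and every noise level $\sigma$, the risk has order $\sum_Q\min\{\sigma^2,|Q|\eta_Q^2\}$, where $Q$ runs over overlapping dyadic intervals and $\eta_Q$ is the height of the largest feasible bump on $Q$. We also prove that the error at each coordinate is bounded by the local modulus of continuity. Least squares therefore attains the two-point lower bound at every point of every signal, with no logarithmic loss. Both results rest on a maximal inequality for projections of the noise onto spline spaces that is uniform over all knot sets.
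\end{abstract}

\section{Introduction}

Let $N>k\geq1$ be integers and let $T\subset\bR^N$ be closed, convex and nonempty. We observe $y=\beta^\star+\xi$, with a signal $\beta^\star\in T$ and noise $\xi\sim\mathcal N(0,\sigma^2I_N)$, $\sigma>0$. The least squares estimator (LSE) is the Euclidean projection $\hat\beta=\Proj_T[y]$. We look for a deterministic quantity $r_\star^2$, which can be read off from $T$, $\beta^\star$ and $\sigma$, such that
\[
 \bE\|\hat\beta-\beta^\star\|_2^2\asymp r_\star^2 .
\]

Chatterjee \cite{Cha} expressed this risk through the maximizer of a penalized local Gaussian width. That description is general, but it can rarely be evaluated at a given signal. Shang \cite{Shang} asked for explicit formulas instead. He found them for three bodies given by coordinate-separable constraints, and for one shape constraint.

\begin{Theorem}[\cite{Shang}]\label{theo:shang}
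Let $T=\{\beta:\beta_1\leq\dots\leq\beta_N\}$. Let $m_i^\pm$ be the largest $m\geq1$ for which $1\leq i\pm(m-1)\leq N$ and $|\beta^\star_{i\pm(m-1)}-\beta^\star_i|\leq\sigma/\sqrt m$. Then $\bE\|\hat\beta-\beta^\star\|_2^2\asymp\sigma^2\sum_{i}(1/m_i^++1/m_i^-)$.
\end{Theorem}

The proof uses the min-max formula for isotonic regression, and \cite{Shang} deliberately proceeds one constraint set at a time. We show that Theorem~\ref{theo:shang} is one case of a law that holds for all sets of the form
\begin{equation}\label{eq:T}
 T=\bigl\{\beta\in\bR^N:\ a_t\leq\Delta^k\beta(t)\leq b_t\ \text{ for }1\leq t\leq N-k\bigr\},
\end{equation}
where $\Delta\beta(t)=\beta_{t+1}-\beta_t$ and the numbers $-\infty\leq a_t\leq b_t\leq\infty$ are arbitrary.

\begin{Example}
The choice $a_t=0$, $b_t=\infty$ gives isotonic regression for $k=1$, convex regression for $k=2$, and $k$-monotone regression in general. The choice $b_t=-a_t=\lambda$ gives Lipschitz regression for $k=1$ and higher-order smoothness balls for $k\geq2$. Other choices give monotone sequences with bounded slope, shapes with prescribed turning or inflection points, spatially varying smoothness, and shape-constrained splines with fixed knots.
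\end{Example}

Beyond the isotonic cone, the results known to us concern particular members of this family. For convex regression there are adaptive upper bounds on the risk \cite{GS,CGS,Bellec}. For Lipschitz regression there are local rates \cite{SZ}, and sharp rates in the worst case and at particular signals \cite{Wang}. For the error at one point, the natural benchmark is the local modulus of continuity of Cai and Low (see \cite{CLX}, and \cite{DL} for its global ancestor). Cator \cite{Cator} showed that the monotone LSE attains a benchmark of this kind asymptotically, and \cite{CLX} attains it for monotone and convex functions with specially built procedures. The convex LSE is understood at smooth points \cite{GJW}. The corresponding theory for $k$-monotone densities with $k\geq3$ in \cite{BW} depends on a conjecture about splines, which was refuted in \cite{BFW}. Our contribution is the following.

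\begin{framed}
\noindent For every set \eqref{eq:T}, every signal and every noise level, we give one explicit formula for the order of the risk, and we prove that the LSE attains the local modulus of continuity at every coordinate.
\end{framed}

\subsection{Structure of this work}
Section~\ref{sec:main} states the two theorems, evaluates them on examples and describes the method. Section~\ref{sec:proofs} contains the proofs. Three elementary lemmas on finite differences and the computations for the examples are in the appendix.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. Vectors in $\bR^N$ are extended by zero to sequences on $\bZ$, and $f_t$ and $f(t)$ mean the same. An interval is a set of consecutive integers, unless its endpoints are real. For an interval $J$, we write $|J|$ for its cardinality, $\one_J$ for its indicator and $u_J=|J|^{-1/2}\one_J$. The canonical basis vectors are $e_i$. With $\nabla f(t)=f(t)-f(t-1)$, summation by parts and the Leibniz rule read
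\begin{equation}\label{eq:leibniz}
 \langle\Delta^kf,u\rangle=(-1)^k\langle f,\nabla^ku\rangle,\qquad
 \nabla^k(wu)(t)=\sum_{j=0}^k\binom kj\nabla^jw(t)\,\nabla^{k-j}u(t-j).
\end{equation}
Sign changes of a sequence are counted after deleting its zeros. The Hardy--Littlewood maximal function $\cM f(t)=\sup_{J\ni t}|J|^{-1}\sum_J|f|$ satisfies $\|\cM f\|_2\leq C\|f\|_2$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$.

\section{Main Results}\label{sec:main}

From now on $T$ is a nonempty set of the form \eqref{eq:T}, and $K=T-\beta^\star$ is the set of feasible perturbations of the signal.

\paragraph{The risk.}
Let $\cQ$ be the set of nonempty intervals $(l2^j,(l+2)2^j]\cap[N]$ with integers $j,l\geq0$, each counted once. It contains $[N]$ and has two properties that we use repeatedly.
\begin{itemize}
\item[(Q1)] Every interval $S\subset[N]$ is contained in some $Q\in\cQ$ with $|Q|\leq4|S|$.
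\item[(Q2)] For each $L>0$, every point lies in at most $C$ members of $\cQ$ with $L\leq|Q|<2L$.
\end{itemize}
A \emph{bump of height $\eta$ on $Q$} is a vector $v$ that vanishes off $Q$ and satisfies
\[
 \frac1{|Q|}\Bigl|\sum_{t\in Q}v_t\Bigr|=\eta,\qquad\|v\|_\infty\leq4k\eta .
\]
The second condition rules out narrow spikes. Let $\eta_Q\in[0,\infty]$ be the supremum of the heights of the bumps on $Q$ that belong to $K$. It does not depend on $\sigma$, and it is the larger value of two linear programs, one for each sign of $\sum v_t$. The local modulus of continuity at coordinate $i$ is
\[
 \omega_i(\tau)=\max\{|v_i|:\ v\in K,\ \|v\|_2\leq\tau\}.
\]

\begin{Theorem}\label{theo:global}
For every set $T$ of the form \eqref{eq:T}, every $\beta^\star\in T$ and every $\sigma>0$,
\[
 \bE\|\hat\beta-\beta^\star\|_2^2\ \asymp\ r_\star^2\ \asymp\ \sum_{i=1}^N\omega_i(\sigma)^2,
 \qquad\text{where}\qquad r_\star^2=\sum_{Q\in\cQ}\min\bigl\{\sigma^2,\,|Q|\eta_Q^2\bigr\}.
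\]
\end{Theorem}

\paragraph{The error at one coordinate.}
The upper bound in terms of the modulus holds coordinate by coordinate, and for all moments.

\begin{Theorem}\label{theo:pointwise}
In the setting of Theorem~\ref{theo:global}, for every $i\in[N]$ and $p\geq1$,
\[
 \bigl(\bE|\hat\beta_i-\beta_i^\star|^p\bigr)^{1/p}\leq C\,\omega_i(\sigma\sqrt p).
\]
\end{Theorem}

This matches the two-point lower bound for every $p$. Indeed, let $v$ attain $\omega_i(\sigma\sqrt p)$. Any test between $\beta^\star$ and $\beta^\star+v$ errs, under one of the two, with probability at least $\bP(\mathcal N(0,1)>\sqrt p/2)\geq c^p$. So every estimator of the $i$-th coordinate has $L^p$ error at least $c\,\omega_i(\sigma\sqrt p)$ at one of these two signals. Taking $p=\log(eN)$ in Theorem~\ref{theo:pointwise} also gives the simultaneous bound $\bE\max_i|\hat\beta_i-\beta^\star_i|/\omega_i(\sigma\sqrt{\log(eN)})\leq C$.

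\subsection{Examples}
The computations are given in Appendix~\ref{sec:computation}.

\begin{Example}\label{ex:spline}
Let $T=\{\Delta^k\beta\geq0\}$ and $N=mL$ with $L\geq2k$. Let $\beta^\star$ be a spline with $m$ pieces of equal length: on $[N-k]$, $\Delta^k\beta^\star$ equals $\mu\geq0$ at $L,2L,\dots,(m-1)L$ and vanishes elsewhere. For all sufficiently large $\mu$,
\[
 \bE\|\hat\beta-\beta^\star\|_2^2\asymp
 \begin{cases}\sigma^2m\log(eN/m),&k\leq2,\\ \sigma^2(m+\log N),&k\geq3,\end{cases}
\]
and the upper bounds hold for every $\mu$. The first line is the familiar adaptive rate \cite{CGS,Bellec}. The second shows that the logarithmic cost of each well-separated knot disappears from order three on.
\end{Example}

\begin{Example}\label{ex:ball}
Let $T=\{|\Delta^k\beta|\leq\lambda\}$ and suppose that $h=(\sigma/\lambda)^{2/(2k+1)}$ lies between $1$ and $N$. The risk has order $\sigma^2N/h$ if $|\Delta^k\beta^\star|\leq\lambda/2$, and order $\sigma^2\log(eN/h)$ if $\Delta^k\beta^\star\equiv\lambda$. For $k=1$ and random design, a logarithmic rate at this extreme signal was obtained in \cite{Wang}. For every $\beta^\star\in T$ and every $i$, including the endpoints, $\bE(\hat\beta_i-\beta^\star_i)^2\lesssim\sigma^2/h$.
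\end{Example}

\begin{Example}\label{ex:smooth}
Let $T=\{\Delta^k\beta\geq0\}$ and let $h\geq1$ be an integer with $[i-h,i+h]\subset[N]$. If $\Delta^k\beta^\star\leq\lambda$ on $[i-h,i+h-k]$, then $\bE(\hat\beta_i-\beta^\star_i)^2\lesssim\sigma^2/h+\lambda^2h^{2k}$, whatever the signal does elsewhere. For $\lambda\asymp N^{-k}$ and $\sigma=1$ this gives the squared error $N^{-2k/(2k+1)}$ at interior points, for every $k$.
\end{Example}

\begin{Example}\label{ex:free}
Let $k=1$, $T=\{|\Delta\beta(t)|\leq\gamma\sigma t^{-3/2}\}$ and $\beta^\star=0$, with $0<\gamma\leq c$. Then $|Q|\eta_Q^2<\sigma^2$ for every $Q\neq[N]$, and the risk has order $\sigma^2(1+\gamma^2\log N)$.
\end{Example}

\subsection{Comments}

\begin{Remark}
Let $\cQ_\star=\{Q\in\cQ:|Q|\eta_Q^2\geq\sigma^2\}$. Then $r_\star^2=\sigma^2|\cQ_\star|+\sum_{Q\notin\cQ_\star}|Q|\eta_Q^2$. This parallels the split into an estimation part and a free part in \cite{Shang}, with intervals in place of coordinates. Example~\ref{ex:free} shows that the second term can dominate. Constant vectors belong to $K$, so $[N]\in\cQ_\star$ and $r_\star\geq\sigma$ always.
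\end{Remark}

\begin{Remark}
Shrinking a correct convex constraint can increase the risk of the LSE \cite{AlG}. Since $\eta_Q$ is monotone in $T$, Theorem~\ref{theo:global} limits this increase to a constant factor among the sets \eqref{eq:T} of a given order.
\end{Remark}

\begin{Remark}
The proofs of the upper bounds on $\bE(\hat\beta_i-\beta^\star_i)^2$ and on the risk use only that $\|\langle u_J,\xi\rangle\|_{L^{p_0}}\leq C\sigma$ for all intervals $J$, with one exponent $p_0=p_0(k)$. They therefore apply to dependent and non-Gaussian noise with this property. The lower bound uses Gaussianity.
\end{Remark}

The proof has four steps. First, the derivative of $\Proj_T$ is the orthogonal projection onto a face, a classical fact in shape-constrained regression \cite{MW}. For \eqref{eq:T} the faces span spline spaces, so the error is an average of spline projections of $\xi$. We bound local averages of all these projections at once, so nothing needs to be known about the knots that the estimator selects. The bound is a relative of Shadrin's theorem on spline projectors \cite{Shadrin}, which we do not use. We prove it with exponential weights in the manner of Agmon \cite{Agmon}.

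Second, we compare the error with the response of $\Proj_K$ to a spike at $i$. This response is an average of spline kernels, which decay geometrically as in \cite{Demko}, and Theorem~\ref{theo:pointwise} follows. Third, we split feasible perturbations into B-splines without cancellation, which is a conformal decomposition in the sense of \cite{Rock}. We dominate the pieces by an extremal perturbation, the analogue of a principal representation in Markov's moment problem \cite{KN}. This bounds $\sum_i\omega_i(\sigma)^2$ by $r_\star^2$.

Fourth, we detect each bump at its own noise level, and add up the levels along the path $s\mapsto\Proj_K[s\xi]$. Projections at varying noise levels are used in \cite{PZ} for a different purpose, namely to decompose the Gaussian width.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}

A \emph{knot set} is a set $Z\subset\bZ$ that contains $\bZ\setminus[N-k]$. Let $\cS_Z=\{f\in\bR^N:\Delta^kf=0\text{ off }Z\}$, and let $P_Z$ be the orthogonal projection of $\bR^N$ onto $\cS_Z$. By \eqref{eq:leibniz},
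\[
 \cS_Z^\perp=\{\nabla^k\psi:\ \psi=0\text{ on }Z\}.
\]
If $z<z'$ are consecutive knots, each $f\in\cS_Z$ is a polynomial of degree less than $k$ on $(z,z']$. For such a polynomial $q$ and an interval $J$ we use two standard facts:
\begin{equation}\label{eq:poly}
 \max_J|q|\leq\frac C{|J|}\sum_J|q|,\qquad
 q\one_J=\sum_{J'\subset J}c_{J'}\one_{J'}\ \text{ with }\ \sum|c_{J'}|\leq C\max_J|q|,
\end{equation}
where $J'$ runs over subintervals. The first is equivalence of norms after rescaling. The second is Abel summation, since $q$ has at most $k$ monotone pieces.

\begin{Lemma}\label{lem:jacobian}
For all $f,z\in\bR^N$, the vector $\Proj_K[f+z]-\Proj_K[f]$ is a convex combination of the vectors $P_Zz$.
\end{Lemma}
\begin{proof}
The projection of a point onto $K$ is also its projection onto the affine space on which the active constraints are equalities. That space is a translate of some $\cS_Z$. So the continuous map $s\mapsto\Proj_K[f+sz]$ agrees at each $s$ with one of finitely many affine maps, each with a slope $P_Zz$. Two distinct affine maps agree for at most one $s$. Hence the map is piecewise affine with these slopes, and we integrate over $0\leq s\leq1$.
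\end{proof}

The next three lemmas are proved in Appendix~\ref{sec:aux}.

\begin{Lemma}\label{lem:poincare}
If $a<b$ and $u$ vanishes at $k$ points of $[a,b]$, then for $0\leq j<k$ and $a+j\leq t\leq b$,
\[
 |\nabla^ju(t)|\leq(b-a)^{k-1-j}\sum_{s=a+k}^b|\nabla^ku(s)|.
\]
\end{Lemma}

\begin{Lemma}\label{lem:signs}
Let $x\in\bZ$ and let $r\geq1$ be an integer. If $\Delta^kf$ has at most $k-1$ sign changes on $[x-r,x+r-k]$, then $|f(x)|\leq Cr^{-1}\sum_{|t-x|\leq r}|f(t)|$.
\end{Lemma}

\begin{Lemma}[Discrete B-splines]\label{lem:bspline}
Let $Y=\{y_0<\dots<y_k\}\subset\bZ$ and $S_Y=[y_0+k,y_k]$. There is a sequence $B_Y\geq0$, supported in $S_Y$, with $\sum_tB_Y(t)=1$ and $\|B_Y\|_\infty\leq k/|S_Y|$, such that $\Delta^kB_Y$ vanishes off $Y$ and has sign $(-1)^j$ at $y_j$.
\end{Lemma}

\subsection{A maximal inequality over all knot sets}

Let $\zeta=\xi/\sigma$. For an interval $Q\subset[N]$, put
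\[
 X_Q=\max_Z|\langle u_Q,P_Z\zeta\rangle|.
\]
This is a maximum of $2^{N-k}$ Gaussian variables, but it is of constant size.

\begin{Proposition}\label{prop:maximal}
For every interval $Q\subset[N]$ and every $p\geq1$, $\|X_Q\|_{L^p}\leq C\sqrt p$.
\end{Proposition}

We first fix a knot set $Z$ and a base point $x\in\bZ$, and construct a weight. For real $t$, let $\ell(t)$ be the smallest $r\geq16k$ such that $[t-r,t+r]$ contains at least $k$ knots. The function $\ell$ is $1$-Lipschitz. Let $U(t)=[t-\ell(t)/2,t+\ell(t)/2]$. Either $\ell(t)=16k$, or $U(t)$ contains fewer than $k$ knots. Therefore, for $t\in\bZ$,
\begin{equation}\label{eq:local}
 |f(t)|\leq C\ell(t)^{-1/2}\|f\one_{U(t)}\|_2\qquad\text{if }\Delta^kf=0\text{ on }U(t)\setminus Z .
\end{equation}
This is trivial in the first case and follows from Lemma~\ref{lem:signs} in the second.

Set $t_0=x$ and $\ell_n=\ell(t_n)$, where $t_{n+1}=t_n+\ell_n/8$ for $n\geq0$ and $t_{n-1}=t_n-\ell_n/8$ for $n\leq0$. With $L=\ell(x)$,
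\begin{equation}\label{eq:cells}
 (7/8)^{|n|}L\leq\ell_n\leq(9/8)^{|n|}L,\qquad|t_n-x|\leq(9/8)^{|n|}L .
\end{equation}
The cells $A_n=(t_n,t_{n+1}]\cap\bZ$ partition $\bZ$. Since $A_n\subset U(t_n)$, we have $\ell\asymp\ell_n$ on $A_n$, and $A_n$ contains at most $C$ knots.

Define $\Phi(t_n)=(|n|-1)_+$, and interpolate between consecutive points with rescaled copies of a fixed smooth monotone step. Then $|\Phi^{(j)}|\leq C\ell^{-j}$ for $1\leq j\leq k$. The weight is $w=e^{\delta\Phi}$, with $0<\delta\leq1$. It equals $1$ on $[x-L/8,x+L/8]$, it is at least $ce^{\delta|n|}$ on $A_n$, and it varies by a bounded factor on each $U(t)$.

\begin{Lemma}\label{lem:agmon}
One can choose $\delta=\delta(k)$ so that the following holds. Let $f\in\bR^N$ satisfy $\Delta^kf=0$ on $[N-k]\setminus[x-L/8,x+L/8]$, and let $g=f-P_Zf$. Then $\|wg\|_2\leq2\|g\|_2$.
\end{Lemma}
\begin{proof}
Write $g=\nabla^k\psi$ with $\psi=0$ on $Z$, and let $u=w\psi$. Lemma~\ref{lem:poincare}, applied to the integers within distance $\ell(t)$ of $t$, gives
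\[
 |\nabla^{k-j}u(t-j)|\leq C\ell(t)^j\,\cM(\nabla^ku)(t),\qquad1\leq j\leq k .
\]
For the same $j$ we have $|\nabla^jw^{\pm1}(t)|\leq C\delta\,w^{\pm1}(t)\,\ell(t)^{-j}$. The Leibniz rule and the maximal inequality then yield
\[
 \nabla^k(w^{\pm1}u)=w^{\pm1}(\nabla^ku+R_\pm),\qquad\|R_\pm\|_2\leq C\delta\|\nabla^ku\|_2\leq\tfrac15\|\nabla^ku\|_2,
\]
once $\delta$ is small enough.

If $\phi=0$ on $Z$, then $\langle g,\nabla^k\phi\rangle=\langle f,\nabla^k\phi\rangle=(-1)^k\langle\Delta^kf,\phi\rangle$. By the assumption on $f$, this takes the same value for $\phi=\psi$ and $\phi=w^2\psi$. Hence
\[
 \|g\|_2^2=\langle\nabla^k(w^{-1}u),\nabla^k(wu)\rangle=\langle\nabla^ku+R_-,\nabla^ku+R_+\rangle\geq\tfrac12\|\nabla^ku\|_2^2 .
\]
Finally $\|wg\|_2=\|\nabla^ku+R_-\|_2\leq\frac65\sqrt2\,\|g\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maximal}]
Let $h=|Q|$ and $\varepsilon=\delta/4$. For an interval $J$, let $D(J)$ be the cardinality of the smallest interval containing $J\cup Q$. Put
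\[
 \rho(J)=\frac{D(J)^2}{|J|\,h}\geq1,\qquad\Xi=\sup_J\ \rho(J)^{-\varepsilon}|\langle u_J,\zeta\rangle| .
\]

\medskip\noindent\emph{Stochastic argument.}
We show that $\|\Xi\|_{L^p}\leq C\sqrt p$. Every $J$ is a disjoint union of dyadic intervals $J'$, at most two of each length, and
\begin{equation}\label{eq:sub}
 |J'|^{1/2}\rho(J')^\varepsilon\leq(|J'|/|J|)^{1/2-\varepsilon}\,|J|^{1/2}\rho(J)^\varepsilon\qquad\text{for }J'\subset J .
\end{equation}
So, at the cost of a constant factor, the supremum may be restricted to dyadic $J$. If $\rho(J)\leq R$, then $1/R\leq|J|/h\leq R$ and $D(J)\leq R|J|$. At most $CR\log(2R)$ dyadic intervals satisfy this, whence $\sum_{J\text{ dyadic}}\rho(J)^{-3}\leq C$. For $p\geq3/\varepsilon$ we obtain
\[
 \bE\,\Xi^p\leq C^p\sum_{J\text{ dyadic}}\rho(J)^{-3}\,\bE|\langle u_J,\zeta\rangle|^p\leq(C\sqrt p)^p,
\]
and smaller $p$ follow by Jensen's inequality.

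\medskip\noindent\emph{Deterministic argument.}
We fix $Z$ and show that $|\langle P_Z\one_Q,\zeta\rangle|\leq C\sqrt h\,\Xi$. The base point $x$ will be $\min Q$ or $\max Q+1$. Put $\Lambda=\max\{h/L,L/h\}$. Suppose that a sequence $\varphi$ consists of at most $C$ polynomial pieces of degree less than $k$ on each cell, and that
\begin{equation}\label{eq:envelope}
 |\varphi(t)|\leq C\sqrt h\,\Lambda^{-1/4}\,\ell(t)^{-1/2}w(t)^{-1/2}\qquad\text{for all }t\in\bZ .
\end{equation}
By \eqref{eq:cells}, $D(A_n)\leq C(9/8)^{|n|}(L+h)$, and so $\rho(A_n)\leq C2^{|n|}\Lambda$. By \eqref{eq:sub}, every $J\subset A_n$ has $|\langle\one_J,\zeta\rangle|\leq C\ell_n^{1/2}(2^{|n|}\Lambda)^\varepsilon\,\Xi$. The second part of \eqref{eq:poly} now gives
\begin{equation}\label{eq:pairing}
 |\langle\varphi,\zeta\rangle|\leq C\sqrt h\,\Lambda^{\varepsilon-1/4}\,\Xi\sum_{n\in\bZ}2^{\varepsilon|n|}e^{-\delta|n|/2}\leq C\sqrt h\,\Xi .
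\end{equation}
It remains to reduce $P_Z\one_Q$ to such sequences. There are two cases.

\begin{enumerate}
\item \emph{Sparse knots: $\ell(\min Q)\geq16h$.} Take $x=\min Q$ and $\varphi=P_Z\one_Q$. Lemma~\ref{lem:agmon} applies to $f=\one_Q$ and gives $\|w\varphi\|_2\leq3\sqrt h$. By \eqref{eq:local}, $\|\varphi\|_2^2=\langle\varphi,\one_Q\rangle\leq ChL^{-1/2}\|\varphi\|_2$. A second use of \eqref{eq:local} gives
\[
 |\varphi(t)|\leq C\ell(t)^{-1/2}\min\bigl\{\sqrt h/w(t),\ h/\sqrt L\bigr\}.
\]
Bounding the minimum by the geometric mean proves \eqref{eq:envelope}.

\item \emph{Dense knots: $\ell(\min Q)<16h$.} For $x\in\{\min Q,\max Q+1\}$ we have $L\leq17h$. Let $f=\one_{[x,N]}$ and $g_x=f-P_Zf=\nabla^k\psi$, with $\psi=0$ on $Z$. By Lemma~\ref{lem:poincare},
\[
 \|g_x\|_2^2=\langle f,\nabla^k\psi\rangle=-\nabla^{k-1}\psi(x-1)\leq C\sqrt L\,\|g_x\|_2 .
\]
On $[N-k]$, $\Delta^kf$ is supported in $[x-k,x-1]$, so Lemma~\ref{lem:agmon} gives $\|wg_x\|_2\leq C\sqrt L$.

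If $U(t)$ misses $[x-k,x-1]$, then \eqref{eq:local} applies to $g_x$ and gives $|g_x(t)|\leq C\sqrt L\,\ell(t)^{-1/2}/w(t)$. Otherwise $\ell(t)\asymp L$ and $w(t)\asymp1$. Then \eqref{eq:local}, applied to $P_Zf=f-g_x$, gives $|g_x(t)|\leq C$, so the same bound holds. As $\sqrt L\leq C\sqrt h\,\Lambda^{-1/4}$, each $g_x$ satisfies \eqref{eq:envelope} with its own base point. Finally,
\[
 P_Z\one_Q=\one_Q-g_{\min Q}+g_{\max Q+1},\qquad|\langle\one_Q,\zeta\rangle|\leq\sqrt h\,\Xi .
\]
\end{enumerate}
In both cases \eqref{eq:pairing} gives the claim. Hence $X_Q\leq C\,\Xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:pointwise}}

For $f\in\bR^N$, let $\|f\|_\cA$ be the least value of $\sum|c_J|$ over all representations $f=\sum c_Ju_J$ with intervals $J\subset[N]$. Let $\hat v=\hat\beta-\beta^\star=\Proj_K[\xi]$. Since $\Proj_K[0]=0$, Lemma~\ref{lem:jacobian} gives $|\langle u_J,\hat v\rangle|\leq\sigma X_J$. By Proposition~\ref{prop:maximal}, every deterministic $f$ satisfies
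\begin{equation}\label{eq:atomic}
 \|\langle f,\hat v\rangle\|_{L^p}\leq C\sigma\sqrt p\,\|f\|_\cA .
\end{equation}

\begin{Lemma}\label{lem:kernel}
For every knot set $Z$ and every $i\in[N]$, $\|P_Ze_i\|_\cA\leq C\|P_Ze_i\|_2$.
\end{Lemma}
\begin{proof}
Write $\kappa=P_Ze_i=e_i-\nabla^k\psi$, where $\psi$ minimizes $\|e_i-\nabla^k\psi\|_2$ among sequences vanishing on $Z$. List the knots increasingly as $(z_j)_{j\in\bZ}$ with $z_0<i\leq z_1$, and let $E_j=\sum_{t>z_j}\kappa(t)^2$.

Fix $j\geq2$, and put $a=z_j$ and $b=z_{j+k}$. Let $\chi$ be a rescaled smooth step that equals $1$ for $t\leq a$ and $0$ for $t\geq b$. Then $\nabla^k(\chi\psi)$ equals $\nabla^k\psi$ for $t\leq a$ and vanishes for $t\geq b+k$. We have $\nabla^k\psi=-\kappa$ for $t\geq a$. Use the minimality of $\psi$, and then the Leibniz rule together with Lemma~\ref{lem:poincare} on $[a-k,b+k]$:
\[
 E_{j+2k}\leq E_j\leq\sum_{a<t<b+k}|\nabla^k(\chi\psi)(t)|^2\leq C\sum_{t=a}^{b+k}\kappa(t)^2\leq C(E_{j-1}-E_{j+2k}).
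\]
Thus $E_{j+2k}\leq\frac C{C+1}E_{j-1}$, and $E_j$ decays geometrically. The reflection $t\mapsto N+1-t$, which replaces $Z$ by $N+1-k-Z$, gives the same decay to the left of $i$, up to a shift of the index by at most $k+1$. So the intervals $J_j=(z_j,z_{j+1}]$ satisfy $\|\kappa\one_{J_j}\|_2\leq Ce^{-c|j|}\|\kappa\|_2$ for all $j\in\bZ$. By \eqref{eq:poly}, $\|\kappa\one_{J_j}\|_\cA\leq C\|\kappa\one_{J_j}\|_2$, and we sum over $j$.
\end{proof}

Put $\tau=\sigma\sqrt p$. For $\lambda>0$ let $v^\circ=\Proj_K[\lambda e_i]$. By Lemma~\ref{lem:jacobian}, $v^\circ=\lambda\sum_Z\pi_ZP_Ze_i$ for some probability weights $\pi_Z$. Hence
\[
 \lambda v_i^\circ=\lambda^2\sum_Z\pi_Z\|P_Ze_i\|_2^2\geq\lambda^2/N,
\]
because each $\cS_Z$ contains $\one_{[N]}$. The left side is continuous in $\lambda$ and vanishes at $0$, so we can choose $\lambda$ with $\lambda v^\circ_i=\tau^2$. By the Cauchy--Schwarz inequality, $\lambda\sum_Z\pi_Z\|P_Ze_i\|_2\leq\tau$. Consequently $\|v^\circ\|_2\leq\tau$, and $\|v^\circ\|_\cA\leq C\tau$ by Lemma~\ref{lem:kernel}. In particular, $1/\lambda=v_i^\circ/\tau^2\leq\omega_i(\tau)/\tau^2$.

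Since $\hat v\in K$, the projection inequality $\langle\lambda e_i-v^\circ,\hat v-v^\circ\rangle\leq0$ holds. It gives $\lambda\hat v_i\leq\tau^2+\langle v^\circ,\hat v\rangle$, and so
\[
 \hat v_i\leq\omega_i(\tau)\bigl(1+\tau^{-2}|\langle v^\circ,\hat v\rangle|\bigr).
\]
By \eqref{eq:atomic}, the right side has $L^p$ norm at most $C\omega_i(\tau)$. The same argument with $-e_i$ bounds $-\hat v_i$. \qed

\subsection{The upper side of Theorem~\ref{theo:global}}

Convexity of $K$ gives $\omega_i(\sqrt2\sigma)\leq\sqrt2\,\omega_i(\sigma)$. Theorem~\ref{theo:pointwise} with $p=2$ therefore implies $\bE\|\hat v\|_2^2\leq C\sum_i\omega_i(\sigma)^2$. The rest of the upper side is deterministic.

\begin{Proposition}\label{prop:geometry}
We have $\sum_{i=1}^N\omega_i(\sigma)^2\leq Cr_\star^2$.
\end{Proposition}

\paragraph{Peeling off B-splines.}
For $u,v\in\bR^N$, write $u\sqsubseteq v$ if $\Delta^ku(t)$ lies between $0$ and $\Delta^kv(t)$ for every $t\in\bZ$. The set $K$ confines each $k$-th difference to a real interval containing $0$. So $u\sqsubseteq v$ and $v\in K$ imply $u\in K$.

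Say that $v$ \emph{alternates} on $Y=\{y_0<\dots<y_k\}$ if $\Delta^kv$ takes nonzero values of alternating sign along $Y$. If $v$ is supported in $[a,b]$, this forces $Y\subset[a-k,b]$, that is, $S_Y\subset[a,b]$. By Lemma~\ref{lem:bspline} there is then $c_Y\neq0$ such that $c_YB_Y\sqsubseteq v$ and $\Delta^k(v-c_YB_Y)$ has fewer nonzero entries than $\Delta^kv$. We call the subtraction of $c_YB_Y$ \emph{peeling}. Repeated peeling terminates, and every sum of some of the peeled terms is $\sqsubseteq v$.

Every $v\neq0$ alternates on some $Y$. Indeed, $\Delta^kv$ is nonzero and orthogonal to all polynomials of degree less than $k$, so it has at least $k$ sign changes. Thus unrestricted peeling writes $v$ as a sum of terms $c_YB_Y$.

For each $Y$ with $S_Y\subset[N]$, use (Q1) to fix $Q(Y)\in\cQ$ with $S_Y\subset Q(Y)$ and $|Q(Y)|\leq4|S_Y|$. Let $u$ be a sum of terms peeled from some $v\in K$, whose coefficients all have the same sign. By Lemma~\ref{lem:bspline}, the terms with $Q(Y)=Q$ add up to a bump on $Q$, and this bump lies in $K$. Hence
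\begin{equation}\label{eq:group}
 |u|\leq4k\sum\eta_Q\one_Q,
\end{equation}
where the sum is over the distinct intervals $Q=Q(Y)$ that occur in $u$.

\begin{Lemma}\label{lem:extremal}
Let $W\subset[N]$ be an interval, and let $K_W$ consist of the $v\in K$ that are supported in $W$ and satisfy $\|\Delta^kv\|_\infty\leq2^k\sigma$. There is $\bar v\in K_W$ with $v\leq\bar v$ coordinatewise for all $v\in K_W$. Moreover, the terms peeled from $\bar v$ have positive coefficients, and their intervals $S_Y$ have a common point.
\end{Lemma}
\begin{proof}
Let $\bar v$ maximize $\sum_tv_t$ over the compact set $K_W$. Given $v\in K_W$, peel $v-\bar v=\sum c_YB_Y$. For each term, $\Delta^k(\bar v+c_YB_Y)$ lies between $\Delta^k\bar v$ and $\Delta^kv$, so $\bar v+c_YB_Y\in K_W$. Maximality forces $c_Y<0$. Thus $v\leq\bar v$.

If $\bar v$ alternated on a set $Y$ with $\Delta^k\bar v(y_0)<0$, then adding a small positive multiple of $B_Y$ would stay in $K_W$, contrary to maximality. So the coefficients peeled from $\bar v$ are positive, and $\Delta^k\bar v$ has no alternating subsequence of length $k+2$. Unless $\bar v=0$, the nonzero entries of $\Delta^k\bar v$ therefore form exactly $k+1$ blocks of constant sign, and each $Y$ has one point in each block. If $z$ is the last point of the first block, then $y_0\leq z$ and $y_k\geq z+k$. Hence $z+k\in S_Y$.
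\end{proof}

\begin{Lemma}\label{lem:remainder}
Let $x\in\bZ$ and let $r\geq k$ be an integer. Suppose that $f$ alternates on no $Y\subset[x-r,x+r-k]$ with $x\in S_Y$. Then $|f(x)|\leq Cr^{-1}\sum_{|t-x|\leq r}|f(t)|$.
\end{Lemma}
\begin{proof}
If $f$ alternates on no $Y\subset[x-r,x+r-k]$, then Lemma~\ref{lem:signs} applies. Otherwise take such a $Y$. Since $x\notin S_Y$, either $y_0>x-k$ or $y_k<x$.

In the first case $y_{k-1}\geq x$. If $\Delta^kf(z)\neq0$ for some $z\in[x-r,x-k]$, then $f$ alternates on $\{z,y_1,\dots,y_k\}$ or on $\{z,y_0,\dots,y_{k-1}\}$, and the hypothesis excludes both. So $f$ is a polynomial of degree less than $k$ on $[x-r,x]$. In the second case, the mirror argument shows that $f$ is such a polynomial on $[x,x+r]$. We conclude by \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Cut $[N]$ at both ends of each member of $\cQ_\star$. This produces at most $2|\cQ_\star|$ intervals $I$, and a member of $\cQ_\star$ that meets $I$ contains $I$. Hence the family
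\[
 \cQ(I)=\{Q\in\cQ:\ Q\cap I\neq\emptyset,\ |Q|<|I|\}
\]
is disjoint from $\cQ_\star$. Each $Q$ belongs to at most two of these families. So it suffices to prove
\begin{equation}\label{eq:piece}
 \sum_{x\in I}\omega_x(\sigma)^2\leq C\sigma^2+C\sum_{Q\in\cQ(I)}|Q|\eta_Q^2 .
\end{equation}
Since $\omega_x(\sigma)\leq\sigma$, we may assume $r:=\lfloor|I|/13\rfloor\geq k$. Split $I$ into at most $26$ intervals of length at most $r$. Let $I'$ be one of them, and let $W$ be the set of points of $[N]$ within distance $r$ of $I'$. If $S_Y\subset W$ meets $I'$, then $|Q(Y)|\leq12r<|I|$, so $Q(Y)\in\cQ(I)$.

\medskip\noindent\emph{The extremal perturbations.}
Let $\bar v$ be given by Lemma~\ref{lem:extremal}, and let $x_0$ be the common point. Apply \eqref{eq:group} to the terms of $\bar v$ for which $S_Y$ meets $I'$. With sums over the members of $\cQ(I)$ that contain $x_0$,
\begin{equation}\label{eq:schur}
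 \sum_{x\in I'}\bar v_x^2\leq C\sum_{Q,Q'}\eta_Q\eta_{Q'}\min\{|Q|,|Q'|\}\leq C\sum_Q|Q|\eta_Q^2 .
\end{equation}
The last step is the Schur test: by (Q2), the matrix with entries $\min\{|Q|,|Q'|\}/\sqrt{|Q||Q'|}$ has bounded row sums. Applied to $-K$, the same argument shows that $K_W$ has a smallest element $\underline v$, which also satisfies $\sum_{x\in I'}\underline v_x^2\leq C\sum_{Q\in\cQ(I)}|Q|\eta_Q^2$.

\medskip\noindent\emph{A general perturbation.}
Let $x\in I'$, and let $v\in K$ with $\|v\|_2\leq\sigma$, so that $\|\Delta^kv\|_\infty\leq2^k\sigma$. Peel from $v$ only terms with $Y\subset[x-r,x+r-k]$ and $x\in S_Y$, for as long as possible. This gives $v=v^++v^-+f$, where $v^+$ and $v^-$ collect the terms with positive and negative coefficients, and $f$ satisfies the hypothesis of Lemma~\ref{lem:remainder}.

Both $v^+$ and $v^-$ lie in $K_W$, so $\underline v\leq v^-\leq0\leq v^+\leq\bar v$. Every $Q\in\cQ(I)$ has $|Q|\eta_Q\leq\sigma\sqrt{|Q|}$. Thus \eqref{eq:group} and (Q2) give
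\[
 \|v^\pm\|_1\leq4k\sigma\sum_{Q\in\cQ(I),\,Q\ni x}\sqrt{|Q|}\leq C\sigma\sqrt r .
\]
Also $\sum_{|t-x|\leq r}|v_t|\leq C\sigma\sqrt r$. Lemma~\ref{lem:remainder} now gives $|f(x)|\leq C\sigma/\sqrt r$. Taking the maximum over $v$, we obtain
\[
 \omega_x(\sigma)\leq C\sigma/\sqrt r+\bar v_x+|\underline v_x|,\qquad x\in I'.
\]
Square this, use \eqref{eq:schur}, and sum over the intervals $I'$ to get \eqref{eq:piece}.
\end{proof}

\subsection{The lower side of Theorem~\ref{theo:global}}

We have shown that $\bE\|\hat v\|_2^2\lesssim\sum_i\omega_i(\sigma)^2\lesssim r_\star^2$. The next proposition closes the chain and completes the proof of Theorem~\ref{theo:global}.

\begin{Proposition}\label{prop:lower}
We have $\bE\|\hat v\|_2^2\geq c\,r_\star^2$.
\end{Proposition}

For $s>0$ let $V(s)=\Proj_K[s\zeta]$, so that $\hat v=V(\sigma)$. We need three lemmas.

\begin{Lemma}\label{lem:path}
If $0<s<t$, then $\|V(t)-V(s)\|_2^2\leq\|V(t)\|_2^2-\|V(s)\|_2^2$.
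\end{Lemma}
\begin{proof}
Let $d=V(t)-V(s)$. The two projection inequalities give $\langle V(t),d\rangle/t\leq\langle\zeta,d\rangle\leq\langle V(s),d\rangle/s$. Hence $(1/s-1/t)\langle V(s),d\rangle\geq\|d\|_2^2/t\geq0$. Now expand $\|V(s)+d\|_2^2$.
\end{proof}

\begin{Lemma}\label{lem:weak}
For $f\in\bR^N$ and $s>0$, at most $C\|f\|_2^2/s^2$ intervals $Q\in\cQ$ satisfy $|\langle u_Q,f\rangle|\geq s$.
\end{Lemma}
\begin{proof}
If such a $Q$ contains $x$, then $1/|Q|\leq\cM f(x)^2/s^2$. By (Q2), the sum of $1/|Q|$ over all such $Q$ containing $x$ is at most $C\cM f(x)^2/s^2$. Sum over $x$ and use the maximal inequality.
\end{proof}

\begin{Lemma}\label{lem:detect}
There are constants $M\geq2$, $\theta\in(0,1)$ and $c_0>0$, depending only on $k$, such that $\sqrt{|Q|}\,\eta_Q>Ms$ implies
\[
 \bP\bigl(|\langle u_Q,V(s)-V(\theta s)\rangle|\geq s\bigr)\geq c_0 .
\]
\end{Lemma}
\begin{proof}
By Proposition~\ref{prop:maximal} we can choose $M$ with $\bP(X_Q\leq M-2)\geq1/2$ for all $Q$. Scaling down a feasible bump gives $b\in K$ with $|\langle u_Q,b\rangle|=Ms$ and $\|b\|_2\leq4kMs$. Since $\Proj_K[b]=b$, Lemma~\ref{lem:jacobian} yields
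\[
 |\langle u_Q,\Proj_K[b+s\zeta]\rangle|\geq(M-X_Q)s,
\]
which is at least $2s$ with probability at least $1/2$. For any Borel set $A$, the Cauchy--Schwarz inequality applied to the likelihood ratio gives $\bP(s\zeta\in A)\geq\bP(b+s\zeta\in A)^2e^{-\|b\|_2^2/s^2}$. Therefore
\[
 \bP\bigl(|\langle u_Q,V(s)\rangle|\geq2s\bigr)\geq\tfrac14e^{-16k^2M^2}=:2c_0 .
\]
On the other hand, $|\langle u_Q,V(\theta s)\rangle|\leq\theta sX_Q$. If $\theta$ is small enough, this exceeds $s$ with probability at most $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s_j=\theta^j\sigma$ for $j\geq0$. Lemmas~\ref{lem:path}, \ref{lem:weak} and \ref{lem:detect} give
\[
 \bE\|V(\sigma)\|_2^2\geq\sum_{j\geq0}\bE\|V(s_j)-V(s_{j+1})\|_2^2
 \geq c\sum_{Q\in\cQ}\ \sum_{j:\ Ms_j<\sqrt{|Q|}\eta_Q}s_j^2 .
\]
If $\eta_Q>0$, the largest $s_j$ in the inner sum is at least $\min\{\sigma,\theta\sqrt{|Q|}\,\eta_Q/M\}$. So the right side is at least $c\,r_\star^2$.
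\end{proof}

\section{Summary and Outlook}

Under arbitrary bounds on $k$-th differences, the risk of least squares is determined by the heights of the bumps that fit around the signal, and the estimator attains the two-point lower bound at every coordinate. The results are for equally spaced design and one order $k$ at a time, and we have not tracked how the constants grow with $k$. Irregular designs and constraints that mix several orders are not covered. Neither are norm constraints on $\Delta^k\beta$. For these, it would be natural to combine Proposition~\ref{prop:maximal} with the reduction to a deterministic penalty in \cite{Shang}.

\appendix
\section{Auxiliary lemmas}\label{sec:aux}

Let $[Y]f$ denote the divided difference of $f$ on $Y=\{y_0<\dots<y_j\}\subset\bZ$. We use the following classical fact; see \cite{deBoor}.
\begin{itemize}
\item[(D)] The number $j!\,[Y]f$ is a convex combination of the values $\nabla^jf(t)$, $y_0+j\leq t\leq y_j$, with weights that do not depend on $f$.
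\end{itemize}
This is clear for consecutive integers. If an integer $z$ between $y_0$ and $y_j$ is missing from $Y$, put $Y'=Y\cup\{z\}$. Then $(y_j-y_0)[Y]f=(y_j-z)[Y'\setminus y_0]f+(z-y_0)[Y'\setminus y_j]f$, and (D) follows by induction on $y_j-y_0$.

We also use the truncated power $F_x(t)=\binom{t-x+k-1}{k-1}\one_{\{t\geq x\}}$. It satisfies $\nabla^{k-1}F_x=\one_{\{t\geq x\}}$ and $\nabla^kF_x=e_x$.

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
For $j<k$, apply (D) to $j+1$ zeros of $u$. It shows that $0$ lies in the convex hull of the values of $\nabla^ju$ on $[a+j,b]$. Hence $\max_{[a+j,b]}|\nabla^ju|\leq\sum_{s=a+j+1}^b|\nabla^{j+1}u(s)|$. Iterate downwards from $j=k-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
We may assume $r\geq2k$. Suppose that there are $n\leq k-1$ sign changes. Let $z_1<\dots<z_n$ be the last nonzero positions of the first $n$ sign blocks, and let $q(t)=\prod_j(t-z_j)$. Then $q\,\Delta^kf$ does not change sign on $[x-r,x+r-k]$.

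Let $P$ be the polynomial of degree less than $n$ that interpolates $F_x$ at the $z_j$, with $P=0$ if $n=0$. On $[x-r,x+r]$ we have $|\nabla^jF_x|\leq Cr^{k-1-j}$ for $j<k$. Newton's interpolation formula and (D) then give, on the same interval,
\[
 |\nabla^jP|\leq Cr^{k-1-j},\qquad|F_x-P|\leq Cr^{k-1-n}|q| .
\]
Let $\chi(t)=\chi_0((t-x)/r)$, where $\chi_0\geq0$ is a fixed smooth function supported in $[-1/2,1/2]$ with $\chi_0(0)=1$. By the Leibniz rule,
\[
 \nabla^k\bigl(\chi(F_x-P)\bigr)=e_x+\kappa_1,\qquad r^{k-1-n}\nabla^k(\chi q)=\kappa_2,
\]
where $\kappa_1$ and $\kappa_2$ are supported in $[x-r,x+r]$ and bounded by $C/r$. Summing by parts, and using the constant sign of $\chi q\,\Delta^kf$, we get
\[
 |f(x)+\langle\kappa_1,f\rangle|\leq Cr^{k-1-n}\sum_t\chi(t)\,|q(t)\Delta^kf(t)|=C|\langle\kappa_2,f\rangle| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bspline}]
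Let $B_Y$ be the weights in (D), so that $k!\,[Y]f=\langle B_Y,\nabla^kf\rangle=(-1)^k\langle\Delta^kB_Y,f\rangle$ for all $f$. The coefficient of $f(y_j)$ in $[Y]f$ has sign $(-1)^{k-j}$, which gives the claim on $\Delta^kB_Y$. By (D), the divided differences of $F_x$ of order $k-1$ lie between $0$ and $1/(k-1)!$. Hence $B_Y(x)=k!\,[Y]F_x\leq k/(y_k-y_0)\leq k/|S_Y|$.
\end{proof}

\section{Computation of the examples}\label{sec:computation}

Call $Q$ \emph{inner} if $Q\subset[k+1,N-k]$. By (Q2), at most $C$ intervals of each dyadic scale are not inner, and at most $CN/L$ intervals have length at least $L$. A nonzero bump on an inner $Q$ alternates on a set $Y\subset[\min Q-k,\max Q]\subset[N-k]$.

\paragraph{Computation of Example~\ref{ex:spline}.}
For $v\in K$, the sequence $\Delta^kv$ can be negative on $[N-k]$ only at the knots $jL$. So an inner $Q$ with $\eta_Q>0$ lies within distance $k$ of a knot. If $k\geq3$, it lies within distance $k$ of two knots, which forces $|Q|\geq L/2$. Counting such intervals and the non-inner ones gives the upper bounds.

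Conversely, suppose that one of $\pm\Delta^kB_Y$ is negative on $[N-k]$ only at knots. Then $Q(Y)\in\cQ_\star$ for large $\mu$. This applies to $Y=\{1-k,\dots,0,2^i\}$ with $2^i\leq N$, and to any $k+1$ consecutive knots. For $2^i\leq L/2$, it also applies to $\{jL-2^i,jL\}$ if $k=1$, and to $\{jL-2^i,jL,jL+2^i\}$ if $k=2$. Each $Q$ arises from at most $C$ of these sets, and the lower bounds follow.

\paragraph{Computation of Example~\ref{ex:ball}.}
All but $C$ intervals have $|Q|\leq N-2k$. A bump on such a $Q$ vanishes at $k$ consecutive points of $[N]$ next to $Q$. Summing $k$ times gives $\eta_Q\leq C\lambda|Q|^k$.

If $|\Delta^k\beta^\star|\leq\lambda/2$, a rescaled smooth plateau (or a multiple of $\one_Q$, when $|Q|$ is bounded) shows that $\eta_Q\geq c\lambda|Q|^k$. Hence $r_\star^2\asymp\sigma^2\sum_{2^j\leq N}N2^{-j}\min\{1,(2^j/h)^{2k+1}\}\asymp\sigma^2N/h$.

If $\Delta^k\beta^\star\equiv\lambda$, then $\eta_Q=0$ for inner $Q$. For $Q=[1,2^j]$, one of the two bumps $\pm\lambda\binom{2^j-t+k}{k}\one_Q(t)$ is feasible, so $\eta_Q\geq c\lambda|Q|^k$. The factor $N2^{-j}$ then drops out of the sum above, which leaves $\sigma^2\log(eN/h)$.

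For any $\beta^\star\in T$, take an interval in $[N]$ of length $\lfloor h\rfloor$ that contains $i$. On it, each $v\in K$ is within $C\lambda h^k$ of a polynomial of degree less than $k$. By \eqref{eq:poly}, $\omega_i(\sigma)\leq C(\sigma/\sqrt h+\lambda h^k)\leq C\sigma/\sqrt h$.

\paragraph{Computation of Example~\ref{ex:smooth}.}
For $v\in K$, the sequence $v(t)+\lambda(t-i)^k/k!$ has nonnegative $k$-th differences on $[i-h,i+h-k]$. Lemma~\ref{lem:signs} gives $\omega_i(\sigma)\leq C(\sigma/\sqrt h+\lambda h^k)$.

\paragraph{Computation of Example~\ref{ex:free}.}
If $Q=[1,q]$ with $q<N$, every feasible bump on $Q$ satisfies $|v_t|\leq C\gamma\sigma t^{-1/2}$, while the bump $\gamma\sigma q^{-3/2}(q+1-t)\one_Q(t)$ is feasible. So $|Q|\eta_Q^2\asymp\gamma^2\sigma^2$. If $Q=(l2^j,(l+2)2^j]\cap[N]$ with $l\geq1$, then $\eta_Q\leq\gamma\sigma|Q|(l2^j)^{-3/2}$, and so $|Q|\eta_Q^2\leq8\gamma^2\sigma^2l^{-3}$. Each scale thus contributes an amount of order $\gamma^2\sigma^2$, and $[N]$ contributes $\sigma^2$.

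\end{document}
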